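\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\top}{}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{\bf Factoring the Score to Prove Asymptotic Normality of the Mixed IPW Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When treated and control units overlap poorly, inverse probability weighting (IPW) can be unstable. Jang, Kim and Lee (2024) proposed fitting the propensity score after mixing controls into the treated group. Their main theorem states that the resulting Mixed IPW (MIPW) estimator, computed from the observed data alone, is asymptotically normal about the average treatment effect on the treated. We give a short, self-contained proof based on one identity: the mixed score is the ordinary score multiplied by a scalar between zero and one. This brings three simplifications. First, the mixed population drops out of the argument. Second, the expected Jacobian is block triangular and visibly invertible, which gives the influence function in closed form. Third, the equations can be solved one block at a time, with no appeal to general M-estimation theory or to a fixed-point theorem. One clause of the printed theorem is false, and we correct it. The limiting variance is the sandwich variance of the observed-data equation, and an exact example shows that it need not equal the sandwich variance of the mixed-sample equation.
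\end{abstract}

\section{Introduction}

Weighting by the propensity score \citep{rosenbaum1983} is a standard way to estimate causal effects from observational data. For large-sample inference, the score equation of the propensity model is usually stacked with the equations for the weighted means, and M-estimation theory is applied to the whole system \citep{stefanski2002, lunceford2004}.

The weights become extreme, however, when overlap is weak. Trimming \citep{crump2009} and overlap weighting \citep{li2018} respond by changing the target population. \citet{jang2024} keep the average treatment effect on the treated (ATT) as the target, and fit the propensity model in a synthetic population whose treated group contains a fraction $\delta$ of controls. Their main result, Theorem 4, is the asymptotic normality of the version of this estimator that uses only observed data. They reach it by deriving the propensity score of the synthetic population, applying M-estimation theory to an unobserved augmented sample, and then transferring the limit law to a second estimating equation.\footnote{Our comparisons refer to the argument in Section 3 of their paper. Its separate supplement was not available to us.}

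Two lines of earlier work are close to ours. The first modifies the propensity score equation directly \citep{imai2014, zhao2019}. In particular, the \textit{navigated weighting} of \citet{katsumata2020} multiplies the score by a function of the propensity score, integrates it to a pseudo-likelihood, and obtains asymptotic normality from M-estimation theory. We show that MIPW has this form, with a multiplier that also involves the treated fraction. The second line proves general theorems on estimating equations, finding a consistent root by Brouwer's theorem \citep{aitchison1958} or by uniform convergence of Jacobians and the contraction principle \citep{jacod2018}. We use the more elementary device of maximizing over a small ball, which comes from likelihood theory \citep{cramer1946, lehmann1998}. Our remainder bound is a variant of a standard dominated convergence argument \citep{newey1994}.

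In this article, we prove the theorem by \textit{factoring} the observed-data score. The proof needs no synthetic population, no augmented sample and no transfer between equations. It covers every $0<\delta<1$ and general twice differentiable propensity models, and it does not require a concave likelihood or scores bounded away from zero and one. Beyond calculus, it uses only dominated convergence, Markov's inequality, the law of large numbers, the central limit theorem and Slutsky's lemma.

The printed theorem also asserts that the limiting variance equals that of the augmented-sample estimator. We do not prove this clause, because it is false: in the example of Section \ref{sec4} the two variances are $2$ and $2(1+\delta^2)/(1-\delta)^2$. We prove the theorem with the correct variance.

Section \ref{sec2} sets up the estimator and the claim. Section \ref{sec3} presents the factorization and the limit theorems. Section \ref{sec4} compares the two variances, and Section \ref{sec5} closes with a discussion. All proofs appear in the Supplementary Materials at the end of this document.

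\section{Preliminaries}
\label{sec2}

\subsection{Notation and Problem Setup}

We observe $N$ i.i.d.\ copies of $(Y,Z,X)$, where $Z$ is a binary treatment, $X$ is a covariate vector, and $Y=ZY(1)+(1-Z)Y(0)$. Strong ignorability is assumed throughout:
\begin{equation}\label{si}
(Y(1),Y(0))\perp\!\!\!\perp Z\mid X,\qquad 0<P(Z=1\mid X)<1 .
\end{equation}
Let $\pi_0=P(Z=1)$, and suppose that the means $m_z=E[Y(z)\mid Z=1]$ are finite. The ATT is $\tau=m_1-m_0$. We write $\PN$ for the sample average and $|\cdot|$ for the Euclidean or operator norm.

The propensity score $P(Z=1\mid X)$ is modeled as $e=e(X;\beta)$ with $\beta\in\mathbb{R}^d$. The full parameter is $\theta=(\beta,\pi,\mu_1,\mu_0)$, and its true value $\theta_0=(\beta_0,\pi_0,m_1,m_0)$ is interior to the parameter space. Thus $\tau=c^T\theta_0$ with $c=(0,0,1,-1)^T$. Put
\[
r=\frac{e}{1-e},\qquad q=\frac{\pi}{1-\pi},\qquad s=\nabla_\beta\log r,\qquad W=(1-Z)\,r .
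\]
The ordinary likelihood score is then $(Z-e)s$. In the logistic model, $s=X$.

\subsection{The Mixed IPW Estimator}

Fix $0<\delta<1$, and let $H_z$ be the law of $(Y,X)$ given $Z=z$. A \textit{mixed observation} $(Y^*,Z^*,X^*)$ has $P(Z^*=1)=\pi_0$, control law $H_0$, and treated law $(1-\delta)H_1+\delta H_0$. Define
\begin{equation}\label{rstar}
r^*=(1-\delta)r+\delta q,\qquad e^*=\frac{r^*}{1+r^*},
\end{equation}
which depend on both $\beta$ and $\pi$. At the true values, Bayes' rule shows that $r/q$ is the covariate density ratio of $H_1$ to $H_0$. Hence $r^*=q\{(1-\delta)r/q+\delta\}$ is the treatment odds in the mixed population. Our main proof uses \eqref{rstar} only as a definition.

\begin{definition}[Observed-Data MIPW Estimator]
Let
\[
U=\left\{\frac{(1-\delta)Z+\delta q(1-Z)}{e^*}-\frac{1-Z}{1-e^*}\right\}\nabla_\beta e^*,
\qquad
\psi(\theta)=\begin{pmatrix}U\\ Z-\pi\\ Z(Y-\mu_1)\\ W(Y-\mu_0)\end{pmatrix},
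\]
and write $\Psi_N(\theta)=\PN\psi(\theta)$. The estimator is $\hat\tau_{MIPW}=c^T\hat\theta$, where $\Psi_N(\hat\theta)=0$.
\end{definition}

This $\psi$ is the function $\psi^{**}$ of \citet{jang2024}. They also consider an augmented observation $(Y,Z,X,Y^*,Z^*,X^*)$, with some joint law $J$, and the estimating function
\[
\psi^*(\theta)=\begin{pmatrix}
\{Z^*-e^*(X^*)\}\nabla_\beta\log r^*(X^*)\\ Z-\pi\\ Z(Y-\mu_1)\\ \{r^*(X^*)-\delta q\}(1-Z^*)(Y^*-\mu_0)
\end{pmatrix}.
\]
Let $B=-E\dot\psi(\theta_0)$ and $B^*=-E\dot\psi^*(\theta_0)$, where a dot denotes the Jacobian in $\theta$. The two sandwich variances are
\[
V=E\big[\{c^TB^{-1}\psi(\theta_0)\}^2\big],\qquad V^*=E\big[\{c^T(B^*)^{-1}\psi^*(\theta_0)\}^2\big].
\]
Their Theorem 4 takes $\hat\theta$ to be the unique zero of $\Psi_N$. It asserts that $\sqrt N(\hat\tau_{MIPW}-\tau)$ has a centered normal limit, whose variance it identifies with $V^*$.\footnote{The factor $\sqrt{N}^{\,-1}$ in their display (10) is a misprint for $\sqrt N$.}

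\section{The Score Factorization Method}
\label{sec3}

\subsection{Factorization Strategy}

The following identity holds for every observation and every parameter value.

\begin{lemma}[Factorization of the Mixed Score]\label{lem1}
We have
\begin{equation}\label{factor}
U=w\,(Z-e)\,s,\qquad w=(1-\delta)^2\,\frac{r(1+r)}{r^*(1+r^*)}\in(0,1).
\end{equation}
Also, $U=\nabla_\beta\ell$ for $\ell=\{(1-\delta)Z+\delta q(1-Z)\}\log e^*+(1-Z)\log(1-e^*)$.
\end{lemma}

Each feature of this identity does one job. The residual $Z-e$ gives $U$ mean zero at $\theta_0$ and removes the first-order effect of estimating $\pi$. Positivity of $w$ makes $B$ invertible. The gradient form lets us find a root by maximization.

\citet{jang2024} invoke the regularity conditions of M-estimation without listing them. We use the following.
\begin{itemize}
\item[(A1)] $e(X;\beta_0)=P(Z=1\mid X)$. On a neighborhood of $\beta_0$, each function $e(x;\cdot)$ is twice differentiable with values in $(0,1)$.
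\item[(A2)] $E|\psi(\theta_0)|^2<\infty$, and no $v\neq0$ satisfies $v^Ts(X;\beta_0)=0$ almost surely.
\item[(A3)] On a neighborhood of $\theta_0$, $|\psi(\theta)-\psi(\theta_0)|\le L|\theta-\theta_0|$ for an integrable $L=L(Y,Z,X)$.
\end{itemize}
Condition (A1) is their model assumption with strict concavity omitted. Condition (A2) is needed to write the sandwich formula at all: without it, either the middle matrix is not finite or $B$ is singular. Condition (A3) follows from the usual requirement of a dominated Jacobian \citep[Condition 3.1]{jacod2018}, and also from the Lipschitz condition of \citet[Theorem 5.21]{vdv1998}. Supplementary Material C gives moment conditions for the logistic model that imply all three for every $\delta$.

\begin{lemma}[Mean and Jacobian]\label{lem2}
Under (A1)--(A3), $E\psi(\theta_0)=0$ and
\begin{equation}\label{bread}
B=\begin{pmatrix}A&0&0&0\\ 0&1&0&0\\ 0&0&\pi_0&0\\ -b^T&0&0&\pi_0\end{pmatrix},
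\qquad
\begin{aligned}A&=E[w\,e(1-e)\,ss^T],\\ b&=E[W(Y-m_0)\,s],\end{aligned}
\end{equation}
with all functions evaluated at $\theta_0$. The matrix $A$ is positive definite, so $B$ is invertible.
\end{lemma}

\subsection{Large-Sample Inference for the ATT}

We first record the consistency result for known propensity scores, which is Theorem 3 of \citet{jang2024}. It is not needed for the main theorem.

\begin{theorem}[Consistency]\label{thm1}
Under \eqref{si}, for i.i.d.\ augmented observations and the true values of $r^*$ and $q$,
\[
\frac{\PN[ZY]}{\PN[Z]}-\frac{\PN[\{r^*(X^*)-\delta q\}(1-Z^*)Y^*]}{\PN[\{r^*(X^*)-\delta q\}(1-Z^*)]}\pto\tau .
\]
\end{theorem}

\begin{theorem}[Asymptotic Normality from the Observed Data]\label{thm2}
Assume \eqref{si} and (A1)--(A3), and let $0<\delta<1$.
\begin{itemize}
\item[(i)] With probability tending to one, $\Psi_N$ has a zero within a constant multiple of $N^{-1/4}$ of $\theta_0$. In particular, if $\hat\theta$ is the unique zero of $\Psi_N$ with probability tending to one, then $\hat\theta\pto\theta_0$.
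\item[(ii)] For this $\hat\theta$, and more generally for any consistent $\hat\theta$ with $P\{\Psi_N(\hat\theta)=0\}\to1$,
\[
\sqrt N(\hat\tau_{MIPW}-\tau)=\sqrt N\,\PN\phi+o_p(1)\dto \mathcal N(0,V),\qquad V=E[\phi^2],
\]
where, with all functions evaluated at $\theta_0$,
\begin{equation}\label{phi}
\phi=\frac1{\pi_0}\left\{Z(Y-m_1)-W(Y-m_0)-w\,(Z-e)\,b^TA^{-1}s\right\}.
\end{equation}
\end{itemize}
\end{theorem}

The mixing proportion enters \eqref{phi} only through $w$, which also appears in $A$. Setting $w=1$ gives the familiar influence function of IPW with a maximum likelihood propensity score.

\section{An Exact Comparison of the Two Variances}
\label{sec4}

Limit laws are unique, so under (A1)--(A3) the printed statement holds exactly when $V^*=V$, and Theorem \ref{thm2} proves it in every such case. \citet{jang2024} argue that the equality is automatic, since different estimating equations for one estimator give the same variance. However, $\psi$ and $\psi^*$ share only a population root. Their sample roots are different estimators.

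\begin{prop}[The Sandwich Variances Can Differ]\label{prop1}
Let $X$ be uniform on $\{-1,1\}$, let $Z\sim\mathrm{Bernoulli}(1/2)$ be independent of $X$, and let $Y(1)=0$ and $Y(0)=X$. Use the logistic model $r=\exp(\beta_1+\beta_2X)$. Then \eqref{si} and (A1)--(A3) hold, and $\Psi_N$ has a unique zero with probability tending to one. For every $0<\delta<1$ and every joint law $J$ of the observed and mixed variables,
\[
V=2<\frac{2(1+\delta^2)}{(1-\delta)^2}=V^* .
\]
\end{prop}

At $\delta=1/2$, the printed variance is five times the true one. The example has bounded variables, perfect overlap and a correctly specified logistic model, so stronger smoothness or moment conditions would not remove the discrepancy. The correction does not affect standard errors computed from the observed-data equation, since their target is $V$.

\section{Discussion}
\label{sec5}

\subsection{Future Work}

\citet{jang2024} leave open when mixing improves on IPW. Formula \eqref{phi} reduces the first-order question to comparing two explicit second moments, one with the multiplier $w$ and one with the multiplier $1$. A strict improvement cannot hold universally, since the two estimators coincide in the example of Proposition \ref{prop1}. We have not studied a data-dependent $\delta$ or the resampling versions of mixing.

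\subsection{Conclusion}

The observed-data MIPW estimator is an IPW estimator whose propensity model is fitted by a positively weighted score. With this identity, its asymptotic normality follows from one linearization and one maximization over a ball. Its limiting variance is the sandwich variance of the equation that is actually solved.

\appendix
\section*{Supplementary Materials}

\section{Proofs for Section \ref{sec3}}

\begin{proof}[Proof of Lemma \ref{lem1}]
Take the factor $1/e^*$ out of the braces in $U$ and use \eqref{rstar}:
\[
U=\{(1-\delta)Z+(\delta q-r^*)(1-Z)\}\nabla_\beta\log e^*
=(1-\delta)\{Z-r(1-Z)\}\,\frac{(1-\delta)\,r\,s}{r^*(1+r^*)} .
\]
Since $Z-r(1-Z)=(1+r)(Z-e)$, this is \eqref{factor}. The multiplier $w$ is the product of $(1-\delta)r/r^*$ and $(1-\delta)(1+r)/(1+r^*)$, both of which lie in $(0,1)$. Differentiating $\ell$ gives the definition of $U$.
\end{proof}

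\begin{proof}[Proof of Lemma \ref{lem2}]
Evaluate everything at $\theta_0$. By \eqref{si}, both $W$ and $Z$ have conditional mean $e$ given $(X,Y(0))$. As $WY=WY(0)$, it follows that
\begin{equation}\label{ipw}
E[W]=\pi_0,\qquad E[WY]=E[ZY(0)]=\pi_0m_0 .
\end{equation}
Together with $E[ZY]=\pi_0m_1$, \eqref{factor} and $E[Z-e\mid X]=0$, this gives $E\psi(\theta_0)=0$.

The Jacobian $\dot\psi(\theta_0)$ exists by (A1) and has norm at most $L$ by (A3). When we differentiate $U=(Z-e)\cdot ws$, the term in which the derivative falls on $ws$ keeps the factor $Z-e$, so it has conditional mean zero given $X$. The other term equals $-w\,e(1-e)ss^T$ in the $\beta$ columns and zero elsewhere. This gives the first row of \eqref{bread}. The remaining rows follow from $\nabla_\beta W=Ws$ and $E[Z]=E[W]=\pi_0$. Finally, $v^TAv=E[w\,e(1-e)(v^Ts)^2]>0$ for $v\ne0$, by (A2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
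By \eqref{rstar}, $r^*-\delta q=(1-\delta)r$, and the constant $1-\delta$ cancels from the ratio. The mixed controls have the same probability and the same law as the original controls. The law of large numbers and \eqref{ipw}, which used only \eqref{si}, give the limit $m_1-m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{lem2}, (A2) and the central limit theorem, $\Psi_N(\theta_0)=O_p(N^{-1/2})$.

\medskip\noindent\textit{Linearization.} Given positive numbers $t_N\to0$, set
\[
D_N=\sup_{0<|h|\le t_N}\frac{|\psi(\theta_0+h)-\psi(\theta_0)-\dot\psi(\theta_0)h|}{|h|},
\]
which is measurable by continuity in $h$. Differentiability gives $D_N\to0$ pointwise, and $D_N\le2L$ for large $N$. Hence $E[\PN D_N]=E[D_N]\to0$. By Markov's inequality and the law of large numbers, $R_N=\PN D_N+|\PN\dot\psi(\theta_0)+B|\pto0$. By construction,
\begin{equation}\label{lin}
|\Psi_N(\theta_0+h)-\Psi_N(\theta_0)+Bh|\le R_N|h|\qquad\text{for all }|h|\le t_N .
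\end{equation}

\medskip\noindent\textit{Part (i).} Let $\epsilon=N^{-1/4}$, $K=(1+|b|)/\pi_0$ and $\kappa=\min\{\lambda_{\min}(A),\pi_0\}\in(0,1)$. Consider the region where $\beta$, $\pi$ and $\mu_1$ are each within $\epsilon$ of their true values and $|\mu_0-m_0|\le K\epsilon$. By \eqref{lin} with $t_N=(K+3)\epsilon$, on an event of probability tending to one,
\begin{equation}\label{box}
|\Psi_N(\theta)+B(\theta-\theta_0)|<\kappa\epsilon\qquad\text{throughout this region.}
\end{equation}
On that event we solve the equations in turn, reading the signs from \eqref{bread} and \eqref{box}.

The second block of $\Psi_N$ depends only on $\pi$ and has opposite signs at $\pi_0\pm\epsilon$. The third depends only on $\mu_1$ and has opposite signs at $m_1\pm\epsilon$. They therefore have zeros $\tilde\pi$ and $\tilde\mu_1$ in these intervals.

The first block, at $\pi=\tilde\pi$, is the gradient of $F(\beta)=\PN\ell(\beta,\tilde\pi)$. For $|u|=\epsilon$,
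\[
u^T\nabla F(\beta_0+u)<-u^TAu+\kappa\epsilon^2\le0 .
\]
So $F$ increases as we move inward from any boundary point of the ball $|\beta-\beta_0|\le\epsilon$. Its maximum over the ball is thus attained at an interior point $\tilde\beta$, where $\nabla F(\tilde\beta)=0$.

The fourth block, at $\beta=\tilde\beta$, differs by less than $\epsilon$ from $b^T(\tilde\beta-\beta_0)-\pi_0(\mu_0-m_0)$. By the choice of $K$, it has opposite signs at $m_0\pm K\epsilon$, and so has a zero $\tilde\mu_0$ between them. Then $(\tilde\beta,\tilde\pi,\tilde\mu_1,\tilde\mu_0)$ is a zero of $\Psi_N$ within $(K+3)\epsilon$ of $\theta_0$. If the zero is unique, it must be this one.

\medskip\noindent\textit{Part (ii).} Since $\hat h=\hat\theta-\theta_0\pto0$, we can choose $t_N\to0$ with $P(|\hat h|\le t_N)\to1$. By \eqref{lin}, with probability tending to one,
\[
|\hat h-B^{-1}\Psi_N(\theta_0)|\le|B^{-1}|\,R_N\,|\hat h|\le\tfrac12|\hat h| .
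\]
The outer inequality gives $\hat h=O_p(N^{-1/2})$, and the first then gives $\hat h=B^{-1}\Psi_N(\theta_0)+o_p(N^{-1/2})$. By \eqref{bread}, the last two coordinates of $B^{-1}\psi(\theta_0)$ are
\[
Z(Y-m_1)/\pi_0\qquad\text{and}\qquad\{W(Y-m_0)+b^TA^{-1}U\}/\pi_0 .
\]
Their difference is $\phi$. The central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\section{Proof for Section \ref{sec4}}

\begin{proof}[Proof of Proposition \ref{prop1}]
In the coordinates $(\beta_1,\beta_2,\pi,\mu_1,\mu_0)$, the true value is $\theta_0=(0,0,\frac12,0,0)$. The assumptions hold because treatment is randomized, the sample space is finite, $\psi$ is smooth, and the two values of $s=(1,X)^T$ are linearly independent.

Let $n_{zx}$ count the units with $Z=z$ and $X=x$. All four counts are positive with probability tending to one. By \eqref{factor}, the first block of the equation reads
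\[
\sum_{x=\pm1}w(x)\{n_{1x}-(n_{0x}+n_{1x})e(x;\beta)\}\,(1,x)^T=0 .
\]
This holds if and only if $r(x)=n_{1x}/n_{0x}$ for both values of $x$, which is also the maximum likelihood fit. Hence the zero of $\Psi_N$ is unique, and
\[
\hat\tau_{MIPW}=-\PN[ZX]/\PN[Z].
\]
Its limiting variance is $V=E[ZX^2]/\pi_0^2=2$.

Under any $J$, the variable $X^*$ is uniform on $\{-1,1\}$ and independent of $Z^*$, and $Y^*=X^*$ when $Z^*=0$. Write $a=1-\delta$. At $\theta_0$ we have $r^*=1$, $\nabla_\beta\log r^*=a(1,x)^T$, $\nabla_\beta e^*=a(1,x)^T/4$ and $\partial_\pi e^*=\delta$. Using $r^*-\delta q=ar$ in the last row, we obtain
\[
\psi^*(\theta_0)=\begin{pmatrix}a(Z^*-\frac12)\\ a(Z^*-\frac12)X^*\\ Z-\frac12\\ 0\\ a(1-Z^*)X^*\end{pmatrix},
\qquad
B^*=\begin{pmatrix}
a^2/4&0&a\delta&0&0\\
0&a^2/4&0&0&0\\
0&0&1&0&0\\
0&0&0&1/2&0\\
0&-a/2&0&0&a/2
\end{pmatrix}.
\]
The solution of $B^*v=\psi^*(\theta_0)$ has $v_2=2(2Z^*-1)X^*/a$, $v_4=0$ and $v_5=v_2+2(1-Z^*)X^*$. Therefore
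\[
c^Tv=-\frac{2X^*}{1-\delta}\{Z^*-\delta(1-Z^*)\},
\]
and its second moment is $V^*=2(1+\delta^2)/(1-\delta)^2$.
\end{proof}

\section{The Regularity Conditions in the Logistic Model}

Let $r=\exp(X^T\beta)$ be correctly specified, where $X$ may include a constant. Suppose that $E[XX^T]$ is finite and nonsingular and that, for some $t>0$,
\[
E\big[ZY^2+W^2(Y-m_0)^2+W(1+|Y|)\exp(t|X|)\big]<\infty ,
\]
with $W$ evaluated at $\beta_0$. Then (A1)--(A3) hold for every $0<\delta<1$.

Indeed, (A1) is immediate, and (A2) follows from $s=X$ and $|U|\le|X|$. For (A3), note that the partial derivatives of $\log r$, $\log(1+r)$, $\log r^*$ and $\log(1+r^*)$ with respect to $\log r$ and $\log q$ all lie in $[0,1]$. Since $w<1$, this gives $|\nabla_\beta w|\le2|X|$ and $|\partial_\pi w|\le2/\{\pi(1-\pi)\}$. Near $\theta_0$, the Jacobian of the first three blocks of $\psi$ is thus bounded by a constant times $1+|X|^2$. If also $|\beta-\beta_0|\le t/2$, the gradient of the fourth block is bounded by a constant times $W(1+|Y|)\exp(t|X|)$. The mean value inequality gives (A3).

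In particular, the conditions hold for nondegenerate Gaussian covariates and a linear outcome with Gaussian errors. This covers all three overlap settings in Section 4.1 of \citet{jang2024}.

\end{document}
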